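# The Timing Capacity of Long Orbits in Hopfield Neural Networks

Claude

*Autonomous unpublished manuscript*

We determine, up to polylogarithmic factors, how much timing information a threshold unit can be guaranteed to read from a fixed orbit of $N$ binary neurons. Suppose that every binary sequence of $T$ steps with at most $K<T$ switches can be produced by changing only the readout weights. Then $K\log T=O(N\log N)$. We prove that this bound is nearly attained. For all large $N$, there is a synchronous Hopfield network with asymmetric weights in $\{-1,0,1\}$ and a single orbit that supports all such sequences whenever $K\log T\le N/(\log N)^{\kappa}$, where $\kappa$ is an absolute constant. The switch times are arbitrary and exact to one step. This result assumes noiseless dynamics and readout weights of unrestricted precision. With $K\log^4T$ units, up to factors polylogarithmic in the network size, readout weights 0 and 1 suffice, and the perceptron rule learns each sequence with $O(K\log^2T)$ mistakes.

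## 1 Introduction

A song or a skilled movement consists of a modest number of events that must occur at the right times. A common account of such behavior divides the work in two. A recurrent index network runs through a fixed series of activity patterns and serves as a clock. Readout neurons turn the patterns into commands, and only their synapses change when a new behavior is learned. This scheme has been proposed for the songbird areas HVC and RA (Fee, Kozhevnikov, & Hahnloser, 2004), and reservoir computing rests on a similar division (Maass, Natschläger, & Markram, 2002).

A chain of $N$ binary neurons supports every output but lasts only $N$ steps. For random outputs, generic patterns gain only a factor of two (Cover, 1965). Far longer clocks exist. Chvátal and Goldsmith (2012) and Muscinelli, Gerstner, and Brea (2017) built threshold networks with orbits through all $2^N$ states. Kumar, Khina, Mallmann-Trenn, and Natale (2026) obtained noise-tolerant attractors of superpolynomial period. Hitron and Parter (2019) showed that timing one interval of length $T$ takes $\Theta(\log T)$ deterministic units.

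A long clock is useful only to the extent that it can be read. Muscinelli et al. (2017) note that their orbit cannot support every output. They propose it as a substrate for slowly varying outputs and illustrate this with two examples. As we will see, however, every orbit of length $2^N$ in their model misses an output with just three switches. Elementary codes for time support all outputs with $K$ switches in $T$ steps, but they use on the order of $K^2\log T$ or $K\log^2T$ units, whereas writing down the switch times takes only $K\log T$ bits. Can one fixed clock bring the cost down to about one unit per bit?

Here we prove that it can, up to a factor polylogarithmic in $N$, if the readout weights may be arbitrary real numbers. One orbit serves all values of $K$, and a counting argument shows that no binary clock does substantially better. The main ingredient is a new binary code for time. We then show how a Hopfield network generates this code in real time. Finally, we give a larger network whose readout needs no fine-tuning.

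## 2 Results

We use the model of Muscinelli et al. (2017). The states $\xi_i(t)\in\{-1,1\}$ of $N$ units are updated in parallel,

$$\xi_i(t)=\operatorname{sign}\Big(\sum_{j=1}^N w_{ij}\,\xi_j(t-1)\Big),\tag{2.1}$$

with $\operatorname{sign}(0)=1$. A readout unit with real weights $v_j$ and bias $b$ produces

$$y(t)=\operatorname{sign}\Big(\sum_{j=1}^N v_j\,\xi_j(t)+b\Big).\tag{2.2}$$

We omit the one-step delay of the readout, which plays no role. Logarithms are to base 2.

A *window* is a set of $T\ge2$ consecutive time steps. A sequence $\sigma$ on a window has a *switch* at $t$ if $\sigma(t)\ne\sigma(t-1)$. For $K\ge1$, the window is *$K$-universal* if every $\pm1$ sequence on it with at most $K$ switches equals $y$ for some choice of $v$ and $b$. Our main result is the following.

**Theorem 1.** *There is an absolute constant $\kappa$ such that, for all sufficiently large $N$, some network with weights $w_{ij}\in\{-1,0,1\}$ has a periodic orbit of length at least $2^{N/(\log N)^\kappa}$ on which every window of $T$ steps is $K$-universal whenever*

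$$K\log T\le \frac{N}{(\log N)^{\kappa}}.\tag{2.3}$$

With one readout per symbol, the same orbit therefore produces any string of $K+1$ symbols with any durations that sum to $T$. We first show that equation 2.3 is nearly necessary. We then describe the construction and leave its formal analysis to the appendix.

### 2.1 Universal Windows Need Nearly $K\log T$ Units.

The following bound holds for any sequence of binary patterns, however it is generated.

**Lemma 1.** *If a window of $T$ steps is $K$-universal and $K<T$, then $K\log T\le5N\log(N+1)$.*

**Proof.** If $K=1$, the patterns must be distinct, so $T\le2^N$. Let $K\ge2$ and $k=\lfloor K/2\rfloor$. Any $K+1$ consecutive patterns admit all labelings, and half-spaces in $\mathbb R^N$ shatter at most $N+1$ points. Hence $K\le N$.

Suppose that two different sets $A,A'$ of $k$ times have the same sum of patterns. The input to any readout then has the same total over $A\setminus A'$ as over $A'\setminus A$. No readout can thus equal $1$ on $A\setminus A'$ and $-1$ elsewhere, although this sequence has at most $2k$ switches. So all these sums are distinct, and

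$$(T/k)^k\le\binom Tk\le(k+1)^N.$$

It follows that $k\log T\le(N+k)\log(k+1)$. Now use $K\le3k$ and $k\le N/2$. ∎

Theorem 1 and lemma 1 determine the trade-off between duration and flexibility. If $K=\lceil N^a\rceil$ with $0\le a<1$ fixed, the longest $K$-universal window in any network of $N$ units satisfies

$$\log T=N^{1-a+o(1)}.\tag{2.4}$$

Orbits of maximal length have almost no flexibility. For $T=2^N\ge4$, they obey $\xi(t+T/2)=-\xi(t)$ (Muscinelli et al., 2017, lemma 1). The readout inputs at times $t$ and $t+T/2$ therefore always sum to $2b$. This excludes the outputs $+,-,+,-$ at times $0,\,1,\,T/2,\,T/2+1$, so a full period is never 3-universal.

### 2.2 Two Elementary Codes.

We set the dynamics aside for now and ask only which patterns should represent the times $0,\dots,2^n-1$.

A *$k$-target* is a function $\sigma$ from these times to $\{-1,0,1\}$, together with a nonempty set of at most $k$ *marked* times, such that $\sigma$ is constant and nonzero on every interval that contains no marked time. A sequence with $K$ switches becomes a $(K+1)$-target when we mark its first step and its switches. A code *realizes* $\sigma$ if some linear function of the code of $t$ is positive, zero, or negative exactly as $\sigma(t)$ is.

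The *polynomial code* lists the binary digits of $1,t,\dots,t^K$. It has $O(K^2n)$ bits and realizes every $\pm1$ sequence with $K$ switches, since a polynomial of degree $K$ can change sign at any $K$ places. The quadratic case is known from the theory of 0/1 polytopes (Kortenkamp, Richter-Gebert, Sarangarajan, & Ziegler, 1997).

The *dyadic code* uses the decomposition into dyadic intervals that is standard for range queries (e.g., Cormode & Muthukrishnan, 2005). View the times as the leaves of a binary tree. A node at *level* $\ell$, or *height* $n-\ell$, is the interval of times with given first $\ell$ digits. Its left and right children append the digits 0 and 1. A node is *active* if it contains a marked time. A child of an active node is *terminal* if it is inactive or a leaf. The terminal nodes partition the times, and $\sigma$ is constant on each of them. At each height, at most $2k$ nodes are children of active nodes.

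Fix a prime $P$ with $2^n<P\le2^{n+1}$, and set

$$\mu(s)=(s^j \bmod P)_{0\le j<2k},\qquad \varphi(t)=\big(\mu(\lfloor t/2^h\rfloor)\big)_{0\le h<n}.\tag{2.5}$$

**Lemma 2.** *The code $\varphi$, which consists of $2kn$ nonnegative integers smaller than $2^{n+1}$, realizes every $k$-target.*

**Proof.** Any set of at most $2k$ of the vectors $\mu(s)$, $0\le s<2^n$, is linearly independent modulo $P$ by the Vandermonde determinant, and hence over $\mathbb R$. We can therefore choose $v_h$ so that $v_h\cdot\mu(s)$ equals the value of $\sigma$ on each terminal node $s$ of height $h$ and vanishes on the other children of active nodes at that height. Consider

$$\sum_{h<n}M^h\,v_h\cdot\mu(\lfloor t/2^h\rfloor).\tag{2.6}$$

If the terminal node containing $t$ has height $h_0$, the terms with $h>h_0$ vanish, and term $h_0$ equals $M^{h_0}\sigma(t)$. For large $M$, this term determines the sign. If $\sigma(t)=0$, then $h_0=0$ and the sum vanishes. ∎

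Written in binary, $\varphi$ has $O(kn^2)$ bits. With $N$ bits, the better of the two codes thus reaches $\log T$ of order $\max\{N/K^2,\sqrt{N/K}\}$. For $K=N^{1/3}$ this is $N^{1/3}$, whereas equation 2.4 gives $N^{2/3+o(1)}$.

### 2.3 Existence of a Code of Nearly Optimal Length.

**Theorem 2.** *Let $n,k\ge2$ and $L=\log(nk)$. There is a binary code $Y$ for the times $0,\dots,2^n-1$ that has $O(knL^8)$ bits and realizes every $k$-target.*

The two elementary codes are wasteful for different reasons. The dyadic code must tell $k$ nodes apart at each of $n$ levels, and naming a node takes up to $n$ bits. The polynomial code names no nodes, but a cluster of $j$ nearby switches acts as a zero of order $j$, which takes up to $jn$ bits of precision to resolve.

In our code, a cluster acts as a zero of order only $O(\log^2k)$, and a branching of the tree is identified by its level, which takes $\log n$ bits. We divide $\mathbb R^D$, with $D=O(kL^3)$, into blocks $0,\dots,r$, where $r=O(\log^2k)$. Block 0 is a single coordinate $e_0$. The diagonal matrix $\Lambda$ multiplies block $j$ by $z^j$, where $z$ is a variable. Each level $\ell$ has an integer matrix $U_\ell=I+E_\ell$, where $E_\ell$ maps every block into the lower blocks. For a time $t$ with digits $t_0,\dots,t_{n-1}$, the most significant first, let

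$$Y_z(t)=e_0^{\top}\,\Lambda U_{n-1}^{\,t_{n-1}}\cdots\Lambda U_1^{\,t_1}\,\Lambda U_0^{\,t_0}.\tag{2.7}$$

This is a row of $D$ polynomials in $z$, and $Y(t)$ lists their coefficients.

**Algorithm 1: Construction of the Code of a Time $t$.**

1. Set $R\leftarrow e_0^\top$.
2. For $\ell=n-1,\dots,0$, set $R\leftarrow R\,\Lambda U_\ell^{\,t_\ell}$.
3. Output the binary digits of all coefficients of all entries of $R$, in fields of fixed width.

The coefficients are short because any product of more than $r$ of the matrices $E_\ell$ vanishes. For fixed $z>0$ and $p\in\mathbb R^D$, the number $Y_z(t)p$ is a linear function of $Y(t)$.

To realize a target, we think of $p$ as traveling from the root to the leaves. Where two active subtrees separate, the higher blocks of $p$ write into the lower blocks the instructions that the less demanding subtree needs. Between such branchings, a small dyadic code *on the levels* assigns signs to the inactive subtrees. As $z\to0$, these tasks reduce to linear equations that can be solved one path at a time. Sections A.1 to A.4 give the proof.

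### 2.4 The Code Can Be Generated in Real Time.

Algorithm 1 needs little memory but many steps, while the readout must be able to switch at any step. We therefore split time into epochs whose length is polynomial in $N$. During one epoch, the network displays the code $Y$ of the epoch number and computes the code of the next one. Positions within an epoch are resolved by the lowest $O(\log N)$ heights of the dyadic code, which are cheap and can be computed in a pipeline. Running this scheme for $O(\log N)$ pairs $(n,k)$ covers all $K$ and $T$ at once. Section A.5 gives the details.

### 2.5 Robustness and Learning.

The recurrent weights need no fine-tuning. On the orbits that we construct, the input to every unit is an odd integer. Changing each $w_{ij}$ by less than $1/N$ thus leaves the orbit intact. If Gaussian noise of standard deviation $\gamma$ is added to each input, a union bound shows that $T$ steps are free of errors with probability at least $1-NTe^{-1/(2\gamma^2)}$.

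The readout weights in theorem 1, in contrast, span many orders of magnitude. A higher power of $\log T$ removes this requirement. We write $a_j=(1+\xi_j)/2\in\{0,1\}$ for the activity of unit $j$.

**Theorem 3.** *Let $T=2^n$ with $n\ge2$, and let $1\le K<T$. There are a number $g>0$ and a network with $Kn^4(\log Kn)^{O(1)}$ units, weights in $\{-1,0,1\}$, and an orbit of length $T$ with the following property. For every $\pm1$ sequence $\sigma$ on $0,\dots,T-1$ with at most $K$ switches, there are weights $v_j\in\{0,1\}$ with*

$$\sum_jv_ja_j(t)\ge\tfrac78g\ \text{ if }\sigma(t)=1,\qquad \sum_jv_ja_j(t)\le\tfrac18g\ \text{ if }\sigma(t)=-1.\tag{2.8}$$

*The perceptron rule, started from zero and applied to the activities of a fixed subset of the units, makes $O(Kn^2)$ mistakes on $\sigma$, in whatever order the times are presented.*

With threshold $g/3$, the output stays exact even if every weight $v_j$ is multiplied by an arbitrary factor between $1/2$ and $2$. The proof, in section A.6, applies the membership scheme of Buhrman, Miltersen, Radhakrishnan, and Venkatesh (2002) at each height of the tree.

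## 3 Discussion

For an index network with a threshold readout, the number of neurons limits the product $K\log T$. We have shown that its largest value is $N$ up to polylogarithmic factors, and that one fixed orbit lets each readout divide this budget between the number of events and the duration as it needs. The chain and the maximal-length orbit lie at the two ends of this trade-off.

### 3.1 Limitations.

We have not optimized the logarithmic factors, and for bounded $K$ the polynomial code is shorter than that of theorem 2. The matrices $U_\ell$ are obtained by a random choice. The networks are engineered circuits, and we make no claim that their orbits are attracting or could arise through plasticity. We have also not determined how much readout precision the capacity of theorem 1 requires.

### 3.2 Relation to Other Approaches.

Sparsity is known to extend the memory of linear recurrent networks beyond $N$ steps (Ganguli & Sompolinsky, 2010; Charles, Yap, & Rozell, 2014). In that setting, a sparse input is stored in real-valued activities and recovered by optimization. In ours, the activities are binary and independent of the sequence, and the decoder is one neuron. With real activities of unlimited precision, the $K$ features $t,\dots,t^K$ would suffice for every $T$. The difficulty lies in the number of bits.

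The proof of theorem 2 borrows three general devices. The entries of equation 2.7 are discrete analogues of iterated integrals (Chen, 1957). The analysis uses a heavy-path decomposition (Sleator & Tarjan, 1983). Working with the coefficients of a small parameter is familiar from approximate bilinear algorithms (Bini, 1980). To our knowledge, the code and the capacity law are new.

## Appendix: Proofs of the Theorems

### A.1 The Matrices and the Length of the Code.

Fix $n,k\ge2$ and put $\varepsilon=1/\log k\le1$. Define

$$C_1=0,\qquad C_j=(1+\varepsilon)^{j-2}\quad(j\ge2).$$

Let $r$ be the least index with $C_r\ge e^4k$, so that $r=O(\log^2k)$ and $C_r=O(k)$. Let $\beta=\log(8nr^3)=O(L)$.

For $2\le j\le r$, let $\varphi_j$ be the code of lemma 2 with $\lceil\log n\rceil$ digits and $\lfloor C_j\rfloor$ marks. We apply it to the levels $\ell=0,\dots,n-1$. It has $O(LC_j)$ entries, each smaller than $4n$.

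Blocks 0 and 1 are single coordinates $e_0$ and $e_1$. Block $j\ge2$ consists of

- $\lceil\alpha(C_j-C_{j-1})+\beta C_j\rceil$ *working coordinates*, and
- two groups of *sign coordinates*, each with the dimension of $\varphi_j$.

Let $D_j$ be the total dimension of blocks $0,\dots,j$. Since $C_2+\dots+C_j\le2C_j/\varepsilon$, there is an absolute constant $c_0$ with $D_j\le\alpha C_j+c_0LC_j/\varepsilon$ for $j\ge2$. We set $\alpha=c_0L/\varepsilon^2$ and obtain

$$D_j\le(1+\varepsilon)\alpha C_j\quad(j\ge2),\qquad D=D_r=O(kL^3).\tag{A.1}$$

We write $p[j]$ for the component of a vector $p$ in block $j$. The matrix $E_\ell$ is defined as follows:

- $E_\ell e_0=0$ and $E_\ell e_1=e_0$.
- For a working coordinate $e$ of block $j$, the column $E_\ell e$ is a 0/1 vector supported on the blocks below $j$. These columns are chosen in lemma 3.
- If $\omega'$ and $\omega''$ lie in the first and second sign groups of block $j$, then $E_\ell\omega'=(\omega'\cdot\varphi_j(\ell))\,e_0$ and $E_\ell\omega''=(\omega''\cdot\varphi_j(\ell))\,e_1$.

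The integer matrices $U_\ell^{\pm1}$ preserve the span of blocks $0,\dots,j$, and on that span they leave block $j$ unchanged. With $\omega=\omega'+\omega''$, $\rho'=\omega'\cdot\varphi_j(\ell)$, and $\rho''=\omega''\cdot\varphi_j(\ell)$, we have

$$U_\ell\,\omega=\omega+\rho'e_0+\rho''e_1,\qquad U_\ell^{-1}\omega=\omega+(\rho''-\rho')e_0-\rho''e_1.\tag{A.2}$$

Each entry of $Y_z(t)$ has degree at most $rn$. Its coefficients are nonnegative integers, so they are bounded by its value at $z=1$. When we expand the product in equation 2.7 at $z=1$, all terms with more than $r$ factors $E_\ell$ vanish. The value is therefore at most

$$\sum_{s\le r}\binom ns(4nD)^s\le(1+4n^2D)^r,$$

which has $O(L^3)$ bits. The same bounds hold for the partial products in algorithm 1. The length of $Y(t)$ is thus $D\,(rn+1)\,O(L^3)=O(knL^8)$.

### A.2 Loads, Orders, and Heavy Paths.

Fix a $k$-target, and let $k_u$ be the number of marked times in node $u$. We give each active node a *load* $\lambda$, starting from the leaves:

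- A marked leaf has load 1.
- If $u$ has one active child $h$, then $h$ is *heavy* and $\lambda(u)=\lambda(h)$.
- If $u$ has two active children, it is *branching*. The child $h$ with the larger load is heavy and the other child $c$ is *light*, with ties broken arbitrarily. We set $\lambda(u)=\lambda(h)+(1+4\varepsilon)\lambda(c)$.

With $\theta=\log(1+4\varepsilon)$, the loads satisfy

$$k_u\le\lambda(u)\le k_u^{1+\theta}\le e^4k_u.\tag{A.3}$$

The outer inequalities are immediate. For the middle one, note that exchanging $h$ and $c$ cannot decrease the expression for $\lambda(u)$. If the children contain $k'\ge k''$ marks, induction therefore gives

$$\lambda(u)\le k'(k')^{\theta}+k''(2k'')^{\theta}\le(k'+k'')^{1+\theta}.$$

For the heavy child of a branching node, put $\lambda^+(h)=\lambda(h)+\varepsilon\lambda(c)$. For every other active node, put $\lambda^+=\lambda$. The *order* $i(u)$ of an active node is the least $j\ge2$ with $C_j\ge\lambda^+(u)$. Inactive nodes have order 0. The value $\lambda^+$ of a child is at most the load of its parent. Orders thus do not increase down the tree, and they are at most $r$ by equation A.3.

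At a branching node $u$, we have $C_{i(c)}<(1+\varepsilon)\lambda(c)\le\lambda^+(h)$. Together with equation A.1 and $(1+\varepsilon)^2\le1+3\varepsilon$, this yields

$$i(c)<i(h),\qquad D_{i(c)}\le\alpha(1+3\varepsilon)\lambda(c)=\alpha\big(\lambda(u)-\lambda^+(h)\big).\tag{A.4}$$

The edges to heavy children partition the active nodes into *heavy paths*. Each path runs from the root or a light child down to a marked leaf. We say that a node $u$ with heavy child $h$ *uses* the blocks $i(h),\dots,i(u)$. For $x\in\mathbb R^D$, we write

$$x_u=x[i(h)]+\dots+x[i(u)].$$

If $u$ is at level $\ell$, we set $V_u=U_\ell$ when its other child is on the right, and $V_u=U_\ell^{-1}$ when it is on the left.

### A.3 The Light Children of a Path Can Be Controlled Independently.

**Lemma 3.** *The working columns can be chosen so that the following holds for every $k$-target and each of its heavy paths. As $x$ ranges over the span of the working coordinates, the blocks $0,\dots,i(c)$ of $V_ux_u$ take all possible values, jointly over all branching nodes $u$ of the path. Here $c$ is the light child of $u$.*

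**Proof.** Choose all free entries of the working columns independently and uniformly from $\{0,1\}$. The linear map in the statement has an integer matrix, so it suffices to show that its rows are independent modulo 2.

A nontrivial combination of rows is given by a set $S$ of $s\ge1$ branching nodes of the path and, for each $u\in S$, a nonzero vector $y_u$ over $\mathbb F_2$ supported on blocks $0,\dots,i(c)$. Let $J$ be the set of blocks used by the nodes of $S$. At a working coordinate $e$ of a block $j\in J$, the combination has the entry

$$\sum_{u\in S\text{ using }j}y_u^\top V_u\,e.\tag{A.5}$$

In each term, $y_u^\top e=0$, because $j\ge i(h)>i(c)$. Moreover,

$$U_\ell e=e+E_\ell e,\qquad U_\ell^{-1}e=e-U_\ell^{-1}E_\ell e.$$

The column $E_\ell e$ is uniform on the span of the blocks below $j$. On that span, $U_\ell^{-1}$ is invertible and depends only on columns of those blocks. The nodes of $S$ have distinct levels, so their columns $E_\ell e$ are independent.

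Now reveal the columns one coordinate at a time, for all levels at once, in order of increasing block. Given the earlier columns, each entry A.5 is a uniform bit. The combination therefore vanishes with probability at most $2^{-W}$, where $W$ is the number of working coordinates in the blocks of $J$.

The intervals $(\lambda^+(h),\lambda(u)]$ for $u\in S$ are disjoint, and they lie in $\bigcup_{j\in J}(C_{j-1},C_j]$. The highest node of $S$ contains more than $s$ marks, so $C_{\max J}\ge s$. Equation A.4 now gives

$$W\ge\alpha\sum_{j\in J}(C_j-C_{j-1})+\beta s\ge\sum_{u\in S}D_{i(c)}+\beta s.$$

Summing over the choices of the $y_u$, some combination supported on $S$ vanishes with probability at most $2^{-\beta s}$.

This event depends on the target only through a list that records, for each $u\in S$, its level, the side of $c$, and the three orders $i(c),i(h),i(u)$. At most $(2nr^3)^s$ such lists arise from all targets together. The total probability of failure is thus at most $\sum_{s\ge1}4^{-s}<1$. ∎

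We fix such columns from now on.

### A.4 Every Target Is Realized for Small $z$.

Introduce an unknown $p_u\in\mathbb R^D$ for every node $u$ of the tree. For each child $u'$ of a node $u$ at level $\ell$, reached by the digit $\delta$, impose

$$\begin{aligned}(U_\ell^\delta p_u)[j]&=z^{\,i(u')-j}\,p_{u'}[j]&&\text{for }j\le i(u'),\\ p_{u'}[j]&=z^{\,j-i(u')}\,(U_\ell^\delta p_u)[j]&&\text{for }j>i(u').\end{aligned}\tag{A.6}$$

Impose also

$$p_{\rm root}[j]=0\ \text{ for }j>i({\rm root}),\qquad p_t[0]=\sigma(t)\ \text{ for marked leaves }t.\tag{A.7}$$

For $z>0$, equation A.6 says that $\Lambda U_\ell^\delta p_u=z^{i(u')}p_{u'}$. Hence $Y_z(t)p_{\rm root}$ is a positive multiple of $p_t[0]$ at every leaf $t$. To prove theorem 2, it suffices to find, for some $z>0$, a solution in which $p_t[0]$ has the sign $\sigma(t)$ at all unmarked leaves.

Write the whole system as $G(z)\mathbf p=\mathbf f$, where the matrix $G(z)$ is polynomial in $z$. We will show that

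1. $G(0)$ has full row rank, and
2. $G(0)\mathbf p=\mathbf f$ has a solution $\mathbf p^0$ with the correct strict signs at all unmarked leaves.

Given these facts,

$$\mathbf p(z)=\mathbf p^0+G(z)^\top\big(G(z)G(z)^\top\big)^{-1}\big(\mathbf f-G(z)\mathbf p^0\big)$$

solves the system for small $z$ and tends to $\mathbf p^0$. It therefore has the required signs for small $z>0$.

At $z=0$, the system consists of the equations $p_u[j]=0$ for $j>i(u)$, the conditions at the marked leaves, and the *edge equations*

$$(U_\ell^\delta p_u)[j]=0\quad(j<i(u')),\qquad (U_\ell^\delta p_u)[i(u')]=p_{u'}[i(u')].\tag{A.8}$$

*Proof of fact 1.* We show that the system stays solvable when arbitrary constants are added to its right-hand sides. The equations for $j>i(u)$ fix the corresponding unknowns. Substituting them changes only the constants in equation A.8, so we may assume that each $p_u$ is supported on blocks $0,\dots,i(u)$.

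Treat each heavy path after the paths that start at its light children. On the current path, take a free vector $x\in\mathbb R^D$. At the leaf $t$, set $p_t=x[0]+\dots+x[i(t)]$. The leaf condition fixes $x[0]$.

Now move up from a heavy child $h$ to its parent $u$. The edge equations prescribe blocks $0,\dots,i(h)$ of $U_\ell^\delta p_u$. We set blocks $i(h)+1,\dots,i(u)$ equal to those of $x$, and this determines $p_u$. By induction, up to additive constants independent of $x$,

$$U_\ell^\delta p_u=x_u,\qquad p_u[i(u)]=x[i(u)],\qquad U_\ell^{1-\delta}p_u=V_ux_u.\tag{A.9}$$

At a branching node, the vector $p_c$ of the light child is already known. Its edge equations thus prescribe blocks $0,\dots,i(c)$ of $V_ux_u$. By lemma 3, the working coordinates of $x$ can meet all of these prescriptions together.

Finally, each inactive node has one unknown and one edge equation, which we solve from the top down. This proves fact 1.

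*Proof of fact 2.* Follow the same procedure with the true right-hand sides, so that equation A.9 holds exactly. On each path, first choose the working coordinates with all sign coordinates of $x$ equal to zero. Before going on to the next path, adjust the sign coordinates as follows.

Fix a block $j\ge2$. The nodes of the path that use it are consecutive. If there are any, the heavy child of the highest one contains at most $C_j$ marks. Hence at most $\lfloor C_j\rfloor$ of them are branching. Mark the levels of these branching nodes.

Along a run of consecutive nonbranching nodes, the inactive right children together form an interval without marked times. They therefore share one nonzero value of $\sigma$, and the same holds for the inactive left children. By lemma 2, there are vectors $\omega_j'$ and $\omega_j''$ in the two sign groups of block $j$ such that, at the level $\ell$ of any node of the path that uses block $j$:

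- $\omega_j'\cdot\varphi_j(\ell)=\omega_j''\cdot\varphi_j(\ell)=0$ if the node is branching;
- $\omega_j'\cdot\varphi_j(\ell)$ has the sign of $\sigma$ on the right child if that child is inactive;
- $\omega_j''\cdot\varphi_j(\ell)$ has the sign of $\sigma$ on the left child if that child is inactive.

Add $\sum_j(M\omega_j'+M^2\omega_j'')$ to $x$. At a branching node, equation A.2 shows that $V_ux_u$ changes only in blocks $j\ge i(h)>i(c)$. The equations for the light children thus remain satisfied.

An inactive child $u'$ of a node $u$ on the path has $p_{u'}[0]=(V_ux_u)[0]$. By equation A.2, this value changes by

$$M\sum_j\omega_j'\cdot\varphi_j(\ell)\qquad\text{or}\qquad M^2\sum_j\omega_j''\cdot\varphi_j(\ell)-M\sum_j\omega_j'\cdot\varphi_j(\ell)$$

for a right or a left child, respectively. The sums run over the blocks used by $u$, and there is at least one such block. For large $M$, the value $p_{u'}[0]$ therefore has the sign of $\sigma$ on $u'$. Since $U_\ell e_0=e_0$, equation A.8 passes this value unchanged to every leaf below $u'$. This proves fact 2 and theorem 2. ∎

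### A.5 From Codes to Orbits.

A *circuit* consists of NOT gates and of AND and OR gates with any number of inputs. Its size counts inputs and gates. We use the following standard fact. For $m$-bit integers, addition, multiplication, and reduction modulo a fixed integer have circuits of size $m(\log m)^{O(1)}$ and depth $(\log m)^{O(1)}$ (Schönhage & Strassen, 1971; Barrett, 1987; Wegener, 1987).

**Lemma 4.** *Let $\Phi:\{0,1\}^m\to\{0,1\}^m$ have a circuit of size $S$ and depth less than $d$. Let $X(t)$, $t\in\mathbb Z$, be periodic with $X(t+d)=\Phi(X(t))$. Then a network with $O(dS)$ units and weights in $\{-1,0,1\}$ has an orbit of the same period on which $m$ units have the activities $X(t)$. On this orbit, the input to every unit is an odd integer.*

**Proof.** Insert copy gates so that the circuit has layers $0,\dots,d$ of size $O(S)$, each reading only the preceding layer. Identify the output layer $d$ with the input layer 0, and replace each gate by a unit.

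Copying and negation use a single weight $\pm1$. An AND or OR gate with $f$ inputs takes the sign of their sum minus or plus $f-1$, respectively. The constant comes from $f-1$ members of a shared pool of $O(S)$ units, which stay at $+1$ through self-weights 1. All inputs are then odd.

At time $t$, let layer $j<d$ hold the values that the circuit computes there from the input $X(t-j)$. These states obey equation 2.1 and have the same period as $X$. ∎

**Proof of theorem 1.** Let $B$ be a large power of two, and write $\tilde O(B)$ for $B(\log B)^{O(1)}$. We build a network with $\tilde O(B)$ units that handles all $K$ and $T$ with $K\log T\le B$.

*The slow part.* For $n=2,4,8,\dots,B$, put $k_n=4B/n$, and let $Y^{(n)}$ be the code of theorem 2 for $n$ and $k_n$. For $0\le s<2^B$, let $Z(s)$ be the concatenation of the words $Y^{(n)}(s\bmod2^n)$. It has $\tilde O(B)$ bits.

A fixed Turing machine computes $Z(s)$ by algorithm 1 in space $\tilde O(B)$ and in at most $B^{c_1}$ steps, for an absolute integer $c_1$, provided that it can look up the block sizes and the entries of the matrices $U_\ell$ in a table. For each $n$, the matrices have $nD=\tilde O(B)$ rows in all, each of $\tilde O(B)$ bits. A lookup therefore has a circuit of constant depth and size $\tilde O(B)$. It has one AND gate for each row address and one OR gate for each bit position, followed by a selection of the requested position.

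Encode a configuration of the machine by its control state and by the symbol and a head flag for each tape cell. One step, including a lookup, is then computed by a circuit of constant depth and size $\tilde O(B)$. A halted configuration stays unchanged and holds the output in fixed cells.

*The fast part.* Put $q=(c_1+1)\log B+1$. For each $n$, take the dyadic code of $t\bmod2^{n+q}$, with $n+q$ digits and $k_n$ marks, and keep only the heights $h<q$. Let $F(t)$ list the binary digits of all these integers. For each $n$ and $h$, the powers in equation 2.5 take $O(k_n)$ modular multiplications of $(n+q+1)$-bit numbers, arranged in $O(\log k_n)$ rounds. Thus $F$ has a circuit of size $\tilde O(B)$ and depth $(\log B)^{O(1)}$.

*The orbit.* Let $d\le B$ be a power of two, and let $s=\lfloor t/2^q\rfloor\bmod2^B$ be the epoch number. Let $X(t)$ consist of

- the counter $t\bmod2^{B+q}$,
- the words $F(t)$ and $Z(s)$, and
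- the configuration of the machine after $\lfloor(t\bmod2^q)/d\rfloor$ steps on the input $(s+1)\bmod2^B$.

To obtain $X(t+d)$ from $X(t)$, add $d$ to the counter and recompute $F$. If the epoch is unchanged, keep $Z$ and advance the machine by one step. Otherwise the machine has had $2^q/d-1\ge B^{c_1}$ steps and has halted. In that case, copy its output to $Z$ and restart it on the next input.

This map has a circuit of size $\tilde O(B)$ and depth $(\log B)^{O(1)}$, with bounds independent of $d$. For large $B$, we can therefore choose $d=(\log B)^{O(1)}$ larger than the depth. Lemma 4 gives a network with $\tilde O(B)$ units and an orbit of length $2^{B+q}$.

*The readout.* Let $K\log T\le B$, and let $n$ be the least power of two with $n\ge\max\{2,\log T\}$. Then $n\le B$ and $n\le2\log T$, so $K+1\le k_n$.

Take a sequence $\sigma$ with at most $K$ switches on any window of $T$ steps. Prolong it to $2^{n+q}$ steps by repeating its last value, and regard it as a function of $t\bmod2^{n+q}$. With its first step and its switches marked, it is a $k_n$-target.

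Define $\bar\sigma$ on the epochs modulo $2^n$ to be 0 if the epoch contains a marked time, and the common value of $\sigma$ on the epoch otherwise. This is again a $k_n$-target. By theorem 2, it is realized by a linear function $f$ of $Z(s)$. In the sum 2.6 for $\sigma$, replace all terms with $h\ge q$ by $M^qf$. In an unmarked epoch, this term determines the sign for large $M$. In a marked epoch it vanishes, and the terms with $h<q$ give the correct sign as in lemma 2. The result is a linear function of the activities $Z(s)$ and $F(t)$, so it defines a readout of the form 2.2.

Given $N$, take the largest $B$ for which the network has at most $N$ units, and add constant units to reach $N$. Then $B\ge N/(\log N)^\kappa$ for an absolute constant $\kappa$. ∎

### A.6 Readout with Weights 0 and 1.

**Proof of theorem 3.** Put $k=K+1$, $\eta=1/(16n)$, and $g=(n+2)/\eta$. Let $Q$ be the least power of two with $Q\ge16ek/\eta$. Choose a prime $P$ between $\max\{T,Q\}$ and twice that number. Take independent random polynomials $\pi_1,\dots,\pi_g$ of degree less than $4k$ over $\mathbb F_P$. For $0\le s<T$, define a set of $g$ units out of $gQ$ by

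$$\Gamma(s)=\{(m,\ \pi_m(s)\bmod Q):1\le m\le g\},$$

and let $\Gamma(S)$ be the union of these sets over $s\in S$.

*Expansion.* For some choice of the polynomials,

$$|\Gamma(S)|\ge(1-\eta)g|S|\qquad\text{whenever }|S|\le4k.\tag{A.10}$$

Indeed, for fixed $S$, the $g|S|$ values are independent. Each repeats an earlier value with the same $m$ with conditional probability at most $8k/Q$. With $\nu=\lceil\eta g|S|\rceil$, the probability of at least $\nu$ repeats is at most

$$\binom{g|S|}{\nu}\Big(\frac{8k}Q\Big)^{\nu}\le\Big(\frac{8ek}{\eta Q}\Big)^{\nu}\le2^{-(n+2)|S|}.$$

The sum over all nonempty $S$ is less than 1.

*The network.* Each height $h<n$ has its own $gQ$ units, of which $\Gamma(\lfloor t/2^h\rfloor)$ is active at time $t$. These $O(kn^4)$ activities are computed from $t$ by $ng$ polynomial evaluations and one AND gate per unit. The circuit has size $Kn^4(\log Kn)^{O(1)}$ and depth $(\log Kn)^{O(1)}$. We apply lemma 4 to the map that adds $d$ to a counter modulo $T$ and recomputes the activities.

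*The weights.* We follow the argument of Buhrman et al. (2002). Fix a height, and let $S_+$ be the set of its terminal nodes with $\sigma=1$, so that $|S_+|\le2k$. If $S_+$ is empty, all weights at this height are 0.

Otherwise, start with $S=S_+$, and keep adding outside nodes that have more than $2\eta g$ units in the current $\Gamma(S)$. After $|S_+|$ additions, equation A.10 would fail. The process therefore stops with $|S|<4k$.

By equation A.10, every nonempty subset of $S$ has a member that shares at most $2\eta g$ units with the other members. Removing such members one by one and reversing the order, we can list $S$ so that each member shares at most $2\eta g$ units with earlier ones. Give a unit weight 1 if the first member containing it lies in $S_+$, and give all other units weight 0.

Every node in $S_+$ now has at least $(1-2\eta)g$ units of weight 1, and every other node of this height has at most $2\eta g=g/(8n)$. Each time lies in exactly one terminal node, so summing over the $n$ heights gives equation 2.8.

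*Learning.* Add $g$ permanently active units, and give them weight $-1/2$. Restricted to these units and the units above, the activity vectors have squared norm $(n+1)g$. The weight vector has squared norm at most $(2kn+1)g$, and its inner product with $\sigma(t)a(t)$ is at least $3g/8$. By the perceptron convergence theorem (Novikoff, 1962), the number of mistakes is at most

$$\frac{(n+1)g\,(2kn+1)g}{(3g/8)^2}=O(Kn^2).\qquad∎$$
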